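# Vortex traps for alternating projections in high numerical aperture phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thao, Soloviev, Luke and Verhaegen gave criteria for local convergence of alternating projections with the vectorial point-spread-function of a high numerical aperture (NA) lens. We show that adding images need not turn local convergence into global recovery. We consider their discrete model on fine grids, with any sufficiently large number of images. The images come from random phase masks, or from equally spaced defocus planes at a generic pixel pitch.

For a known radial amplitude concentrated near the rim of the pupil, there is a critical aperture $\mathrm{NA}_c\in(0.745,0.883)$. Above it, the true pupil function multiplied by an optical vortex traps the iteration, whatever the aberration. Below it, this vortex is unstable. The size of the trap does not shrink with the grid or the number of images. For unknown amplitude, the vortex is a trap when $\mathrm{NA}\ge0.95$, and a single bright pixel is a trap at every aperture and for every positive continuous radial amplitude. In contrast, for known amplitude and sufficiently small NA, no trap of fixed depth survives.

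## 1. Introduction

*Phase retrieval* is the problem of recovering the field in the pupil of an optical system from intensity images. Alternating projection (AP), which goes back to Gerchberg and Saxton [5], is a standard solution method and is known to stagnate [4]. For scalar measurements, there is good evidence that enough data cure stagnation. With sufficiently many Gaussian measurements in dimension $N$, Waldspurger [15] proved that AP succeeds, with high probability, from every point whose correlation with the solution is at least $N^{-1/2}$. Benign landscapes are known for the Gaussian intensity loss [13], and for overparametrized formulations [2, 11]. Pluzhnik *et al.* [12] report global convergence with random phase probes in the pupil.

At high NA, an image is a sum of several scalar intensities. Thao, Soloviev, Luke and Verhaegen [14] developed projection methods for this model, for both known and unknown amplitude. In the latter case they proved local linear convergence of AP under regularity assumptions that include metric subregularity. They note that the quality of the limit may depend on the initial point [14, section 6.2]. Their experiments use $\mathrm{NA}=0.95$ and equally spaced defocus planes.

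In this paper, we show that this dependence can persist however many images are taken. The following statements hold on fine grids, for all sufficiently long sequences of random masks or generic defocus stacks, and for every aberration.

- Let the amplitude be radial and concentrated near the rim. If it is known, the solution multiplied by $\mathrm e^{\mathrm i\vartheta}$, where $\vartheta$ is the polar angle, changes from an unstable point into a trap at a single aperture $\mathrm{NA}_c$. If it is unknown, this vortex is a trap for $\mathrm{NA}\ge0.95$ (Theorem 6.1).
- For known amplitude and sufficiently small NA, there are no traps of fixed depth (Theorem 6.2). Thus, for known amplitude, it is the vectorial model that creates the obstruction.
- For unknown radial amplitude, including the truncated Gaussian of [14], a single pixel is a trap at every NA (Theorem 6.3).

The solution is unique in all these cases, and the traps withstand small noise. AP can fail from the flat wavefront for a polynomial aberration with values in $[-\pi,\pi]$ (Corollary 6.5).

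Phase vortices are a known cause of stagnation in computations [4, 10], recently also in the focal field of high-NA holograms [17]. We know of no earlier proof that a vortex trap persists with unlimited data, or that it appears at a critical aperture. The mechanism resembles the twisted states of oscillator rings studied by Wiley, Strogatz and Girvan [16]. Polarization weakens the interference between distant points of the rim, so their coupling becomes more local as the NA grows.

Section 2 formulates the problem and defines traps. Section 3 calculates the limit of many images. Sections 4 and 5 study the geometry of this limit, and section 6 contains the main statements.

### 1.1. Mathematical notation

We write $\langle a,b\rangle=a^*b$. The Euclidean norm is $|\cdot|$ for polarization vectors and $\|\cdot\|$ for arrays. Products of arrays are element-wise. The distance modulo a constant phase is
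$$\mathrm d(x,y)\equiv\min_{|c|=1}\|x-cy\|.$$
Complex Gaussian vectors are centered and circular. A standard complex Gaussian variable has $\mathbb E|g|^2=1$.

For $z\neq0$ and every $H$ we have
$$|z+H|=|z|+\frac{\Re\langle z,H\rangle}{|z|}+\frac1{2|z|}\left(|H|^2-\frac{(\Re\langle z,H\rangle)^2}{|z|^2}\right)+O\left(\frac{|H|^3}{|z|^2}\right).\tag{1}$$
This is Taylor's formula if $|H|\le|z|/2$, and follows from the triangle inequality otherwise.

### 1.2. Vectorial point-spread-functions

Fix $\mathrm{NA}\in(0,1)$ and let $\mathcal P\subset\mathbb R^2$ be the closed disc of radius NA. For $u\in\mathcal P$, let $\vartheta$ be the polar angle, with $\vartheta(0)=0$, and put
$$u_3\equiv\sqrt{1-|u|^2},\qquad t(u)\equiv\frac{1-u_3}{1+u_3}.$$
The value of $t$ on the rim is denoted by $s$. Thus $\mathrm{NA}=2\sqrt s/(1+s)$, which increases with $s\in(0,1)$.

The model of [14] for unpolarized light adds the intensities produced by the six pupil weights
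$$E_{XX}=1-\frac{u_1^2}{1+u_3},\qquad E_{YY}=1-\frac{u_2^2}{1+u_3},\qquad E_{XY}=E_{YX}=-\frac{u_1u_2}{1+u_3},$$
$$E_{XZ}=-u_1,\qquad E_{YZ}=-u_2.$$
Let $k_0(t)=1$, $k_{\pm1}(t)=t$, $k_{\pm2}(t)=t^2/2$, and $k_p(t)=0$ for $|p|>2$. Put $\pi_p(t)\equiv k_p(t)/(1+t)^2$.

**Fact 1.1 (angular components).** *A constant unitary matrix maps $E(u)/\sqrt2$ to $(V(u),0)$, where $V(u)\in\mathbb C^5$ is the unit vector*
$$V_p(u)=\sqrt{\pi_p(t(u))}\,\mathrm e^{\mathrm ip\vartheta}\qquad(|p|\le2).$$

**Proof.** Use the orthonormal combinations
$$\frac{E_{XX}+E_{YY}}{\sqrt2},\quad-\frac{E_{XZ}\pm\mathrm iE_{YZ}}{\sqrt2},\quad-\frac{E_{XX}-E_{YY}\pm\mathrm i(E_{XY}+E_{YX})}2,\quad\frac{E_{XY}-E_{YX}}{\sqrt2},$$
together with $1+u_3=2/(1+t)$ and $|u|=2\sqrt t/(1+t)$. $\square$

## 2. Problem formulation

### 2.1. High-NA phase retrieval

A *grid* consists of the pupil pixels $P=\mathcal P\cap\Delta\mathbb Z^2$ and an image size $n>4\varrho$, where $\varrho\equiv\mathrm{NA}/\Delta$. The inequality is Nyquist sampling of the intensity, and holds in the experiments of [14]. Pupil arrays vanish outside $P$. For $x\in\mathbb C^P$, a phase diversity $\phi\in\mathbb R^P$ and $\xi\in\mathbb Z_n^2$, put
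$$Y_x(\phi,\xi)\equiv\sum_{u\in P}x_uV(u)\exp\left(\mathrm i\phi(u)-\frac{2\pi\mathrm i\,u\cdot\xi}{n\Delta}\right).$$
By Fact 1.1, the vectorial image is a constant multiple of $|Y_x|^2$. The mean of $|Y_x|^2$ over $\xi$ is $\|x\|^2$.

A *profile* is a continuous function $\alpha:\mathcal P\to(0,\infty)$. It defines the amplitude $\mathcal A=\alpha|_P/\|\alpha|_P\|$. The solution is $\hat x=\mathcal A\mathrm e^{\mathrm i\Phi}$, with an arbitrary aberration $\Phi\in\mathbb R^P$, and we write $\hat Y=Y_{\hat x}$.

Let $\mu$ be the probability measure with masses $\mathcal A_u^2$. As $\varrho\to\infty$, it converges weakly to the probability measure $\mu_\alpha$ with density proportional to $\alpha^2$, and $\|\mathcal A\|_\infty=O(1/\varrho)$. A profile is *$\tau$-annular* if it is radial and
$$\mu_\alpha\{|u|\le\mathrm{NA}-\tau\}\le\tau.$$
An example is $\exp(\lambda|u|^2)$ for large $\lambda$.

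We consider two designs for the diversities $\phi_1,\dots,\phi_m$.

- **(D)** A defocus stack $\phi_d(u)=2\pi dz\sqrt{1-|u|^2}$ with a fixed step $z\neq0$. The pitch $\Delta$ avoids a countable set, specified in the proof of Lemma 3.1.
- **(R)** Random masks, with all $\phi_d(u)$ independent and uniform on $[0,2\pi]$.

A statement holds *for fine grids and many images* if there is $\varrho_0$ with the following property. For every grid with $\varrho\ge\varrho_0$ and either design (almost surely for (R)), there is $m_0$ such that the statement holds for all $m\ge m_0$ and all $\Phi$.

### 2.2. Feasibility models

Let $\mathcal H$ be the space of $\mathbb C^6$-valued functions of $(d,\xi)$ with the root-mean-square norm. With a zero sixth component, $x\mapsto Y_x$ is an isometry into $\mathcal H$. Given intensities $r_d(\xi)\ge0$, put
$$\mathcal S\equiv\{x:\|x\|=1\},\qquad\mathcal T\equiv\{x:|x_u|=\mathcal A_u\ \ \forall u\}\subset\mathcal S,$$
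$$A\equiv\{Y_x:x\in\mathbb C^P\},\qquad A_\chi\equiv\{Y_x:x\in\mathcal T\},\qquad B\equiv\{\mathbf b\in\mathcal H:|\mathbf b(d,\xi)|^2=r_d(\xi)\}.$$
Up to scaling and a unitary change of coordinates, these are the sets of [14, section 2.2].

AP iterates $P_AP_B$ for unknown amplitude and $P_{A_\chi}P_B$ for known amplitude, with arbitrary selections from the projectors. Since $P_B$ ignores positive scaling, we may normalize the iterates. They then correspond to points of $\mathcal M=\mathcal S$ or $\mathcal M=\mathcal T$, respectively.

Define the *correlation*
$$F_r(x)\equiv\frac1{mn^2}\sum_{d,\xi}\sqrt{r_d(\xi)}\,|Y_x(\phi_d,\xi)|.$$
On $\mathcal S$, the squared distance from $Y_x$ to $B$ is a constant minus $2F_r(x)$. We write $F$ for $F_r$ when $r=|\hat Y|^2$. The *noise level* is the root mean square of $\sqrt r-|\hat Y|$. It bounds $|F_r-F|$ on $\mathcal S$. Also, $|F(x)-F(y)|\le\mathrm d(x,y)$.

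**Definition 2.1 (trap).** Let $0<\gamma\le\delta$. A point $y\in\mathcal M$ is a *$(\delta,\gamma)$-trap* in $\mathcal M$ if $\mathrm d(y,\hat x)>\delta$ and
$$F(x)\le F(y)-\gamma\qquad\text{for all }x\in\mathcal M\text{ with }\mathrm d(x,y)=\delta.$$

The next lemma is a pathwise form of the error reduction property [3]. It shows that AP cannot jump out of a trap.

**Lemma 2.2 (confinement).** *Let $y$ be a $(\delta,\gamma)$-trap in $\mathcal M$, and let the noise level be at most $\gamma/4$. If $x_0\in\mathcal M$ and $\mathrm d(x_0,y)<\gamma/2$, then all normalized AP iterates satisfy $\mathrm d(x_k,y)<\delta$.*

**Proof.** We have $F_r(x_0)>F(y)-3\gamma/4$, whereas $0\le F_r\le F(y)-3\gamma/4$ at distance $\delta$ from $y$. It suffices to join $x_k$ to $x_{k+1}$ by a path in $\mathcal M$ on which $F_r\ge F_r(x_k)$.

Let $\mathbf b\in P_B(Y_{x_k})$ be the selected projection, and put $\ell(x)=\Re\langle\mathbf b,Y_x\rangle$. Then $\ell\le F_r$ and $\ell(x_k)=F_r(x_k)>0$. The point $x_{k+1}$ maximizes $\ell$ over $\mathcal M$. On $\mathcal S$, follow the shorter great-circle arc to it. On $\mathcal T$, rotate each entry along a shortest arc. In both cases $\ell$ is nondecreasing along the path. $\square$

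## 3. Calculation of the averaged correlation

Partition $P$ into *blocks*: single pixels for (R), and sets of pixels with equal $|u|$ for (D). From now on, expectations involving $Y$ are taken with $\xi$ uniform and with $\phi$ constant on blocks, the block values being independent and uniform. Put
$$\bar F(x)\equiv\mathbb E\,|\hat Y|\,|Y_x|.$$

**Lemma 3.1 (many images).**

(i) *On a fixed grid, $F(x)\to\bar F(x)$ as $m\to\infty$, uniformly in $\hat x,x\in\mathcal S$. For (R) this holds almost surely.*

(ii) *For (R), a fixed profile and $\varepsilon>0$, there are $m_0,c>0$ independent of the grid such that, for each $m\ge m_0$,*
$$\Pr\Big(\sup_{\hat x,x\in\mathcal T}|F(x)-\bar F(x)|>\varepsilon\Big)\le\mathrm e^{-cm|P|}.$$

**Proof.** (i) The functions are uniformly Lipschitz in $(\hat x,x)$, so convergence on a countable dense set suffices. For (R), use the law of large numbers.

For (D), subtract the phase of the central pixel, which changes no intensity. By Weyl's equidistribution theorem, it suffices that $1$ and the numbers $z(\sqrt{1-j\Delta^2}-1)$, $1\le j\le\varrho^2$, be rationally independent. Consider a nontrivial integer relation whose largest index is $J$. Its left side is analytic in $\Delta\in(0,J^{-1/2})$. It is nonconstant, because its derivative is unbounded at the right endpoint. So it has countably many zeros. We exclude these zeros for all relations.

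(ii) As a function of all the mask entries, $F(x)$ is $2\|\mathcal A\|_\infty m^{-1/2}$-Lipschitz, and $\|\mathcal A\|_\infty^2\le C/|P|$. A uniform angle is a Lipschitz image of a real Gaussian variable. Gaussian concentration [1, Theorem 5.6] therefore bounds the probability of a deviation $\varepsilon/2$ at one pair $(\hat x,x)$ by $2\exp(-c'\varepsilon^2m|P|)$. Rounding the phases gives an $\varepsilon/8$-net of $\mathcal T$ with at most $(1+C/\varepsilon)^{|P|}$ points. Take a union bound over pairs of net points. $\square$

**Fact 3.2 (uniqueness).** *For fine grids and many images, the noise-free data determine $\hat x$ in $\mathbb C^P$ up to a constant phase.*

**Proof.** The data are linear in $xx^*$. The kernels of these linear maps decrease with $m$, and hence stabilize. By density, for large $m$ the data thus determine $|Y_x|^2$ for every mask that depends only on $|u|$.

Take Fourier coefficients in the mask values and in $\xi$. They give the sums of $\langle V(u'),V(u)\rangle x_u\bar x_{u'}$ over pairs with prescribed $u-u'$ and prescribed $|u|\neq|u'|$. If $u'=0$, or if $u=2u'=(2\Delta,0)$, the sum has one term and its coefficient is positive. As $\hat x$ has no zero entry, these products determine $|x_0|$, and then $x$ up to phase. $\square$

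Let $Z_x\equiv\sum_ux_uV(u)g_u$, where the $g_u$ are independent standard complex Gaussian variables, and put $\hat Z=Z_{\hat x}$.

**Lemma 3.3 (Gaussian comparison).**

(i) *For every $h\in\mathbb C^P$, $\mathbb E|Y_h|^4\le6\|h\|^4$.*

(ii) *Let $\varphi\in C_c^\infty(\mathbb C^{10})$, and let $Q$ be a real polynomial of degree at most two on $\mathbb C^5\cong\mathbb R^{10}$. As $\varrho\to\infty$,*
$$\mathbb E\,\varphi(\hat Y,Y_y)Q(Y_h)-\mathbb E\,\varphi(\hat Z,Z_y)Q(Z_h)\to0,$$
*uniformly over amplitudes with $\|\mathcal A\|_\infty\le\varrho^{-3/4}$, over $\hat x,y\in\mathcal T$, and over $\|h\|\le1$.*

**Proof.** Write $Y_h=\sum_I\epsilon_IH_I(\xi)$ and $(\hat Y,Y_y)=\sum_I\epsilon_IJ_I(\xi)$, where $I$ runs over the blocks and the $\epsilon_I$ are independent uniform phase factors.

(i) We use Zygmund's argument [18]. A nonzero vector is a difference of two points of a circle in at most two ways. Since $n>4\varrho$, distinct differences of pixel indices are distinct modulo $n$. For each component $p$, Parseval's identity therefore gives $\mathbb E|H_{I,p}|^4\le3(\mathbb E|H_{I,p}|^2)^2$.

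Averaging over the phases bounds the fourth moment of $(Y_h)_p$ by $2\mathbb E(\sum_I|H_{I,p}|^2)^2$. Apply Minkowski's inequality to the sum over $I$, and then to the sum over $p$.

(ii) Let $L$ be the largest block size. By the divisor bound for sums of two squares, $L=\varrho^{o(1)}$. For each $\xi$,
$$\max_I|J_I|\le2L\varrho^{-3/4},\qquad\sum_I(|J_I|^2+|H_I|^2)\le3L.$$
Following Lindeberg, replace the $\epsilon_I$ one at a time by standard complex Gaussian variables. Their first two moments agree. Since $Q$ is quadratic, every third derivative with respect to $\epsilon_I$ contains a factor $J_I$. One replacement thus costs $O(L|J_I|(|J_I|^2+|H_I|^2))$, and the total cost is $O(L^3\varrho^{-3/4})$.

Given $\xi$, the resulting Gaussian vectors have covariances
$$\Gamma_\xi(x,x')=\sum_I\sum_{u,u'\in I}x_u\bar x'_{u'}V(u)V(u')^*\,\mathrm e^{-2\pi\mathrm i(u-u')\cdot\xi/(n\Delta)},\qquad x,x'\in\{\hat x,y,h\}.$$
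These have norm at most $L$, and their means over $\xi$ are $\mathbb EZ_xZ_{x'}^*$. For a given nonzero difference $u-u'$, the condition $|u|=|u'|$ confines $u$ to a line, which contains at most $2\varrho+1$ pixels. If $x'\in\mathcal T$, Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_\xi\|\Gamma_\xi(x,x')-\mathbb EZ_xZ_{x'}^*\|^2\le(2\varrho+1)L\varrho^{-3/2}.$$

By Gaussian integration by parts, the conditional expectation of $\varphi Q$ is a polynomial of degree at most two in the covariances involving $h$. It is affine in $\Gamma_\xi(h,h)$. Its coefficients are expectations of derivatives of $\varphi$, so they are bounded Lipschitz functions of the other covariances. We may therefore replace every covariance except $\Gamma_\xi(h,h)$ by its mean, at a cost $O(L^{3}\varrho^{-1/4})$. Averaging over $\xi$ then replaces the last one exactly. $\square$

## 4. Geometry of the vortex

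Throughout this section,
$$k_p\equiv k_p(s),\qquad l_p\equiv k_{p+1},\qquad\sigma\equiv(1+s)^2=\sum_pk_p.$$
Let $X_p$ $(p\in\mathbb Z)$ be independent exponential variables of mean one, and put
$$S\equiv\sum_pk_pX_p,\qquad\hat S\equiv\sum_pl_pX_p,\qquad R\equiv\sqrt{\hat S/S}.$$
For $p\neq q$, define
$$w_{pq}\equiv\mathbb E\frac{X_pX_q}{\sqrt{S\hat S}},\qquad v_{pq}\equiv\mathbb E\frac{X_pX_qR}S.$$
Define $w_p$ and $v_p$ in the same way, without the factor $X_q$.

Both $S$ and $\hat S$ have negative moments of all orders below five. This justifies our uses of the integration by parts formulas
$$\mathbb E(X_p-1)f=\mathbb EX_p\partial_pf,\qquad\mathbb E(X_p-X_q)f=\mathbb EX_pX_q(\partial_p-\partial_q)f.\tag{2}$$

### 4.1. Second variation

For $j\ge1$ and $0\le t\le s$, put
$$a_j\equiv\sum_{q-p=j}k_q(l_p-l_q)w_{pq},\qquad b_j\equiv\sum_{q-p=j}k_p(l_p-l_q)w_{pq},\qquad c_j\equiv\sum_{q-p=j}k_pk_qv_{pq},$$
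$$W(t)\equiv\sum_pk_pl_pw_p+\sigma\sum_p\big(\pi_p(t)-\pi_p(s)\big)k_pv_p.$$
Let $\mu_0$ be the uniform probability measure on the rim. For $\zeta=\sum_j\zeta_j\mathrm e^{\mathrm ij\vartheta}\in L^2(\mu_0)$ and a finite measure $\nu\ge0$ on $\mathcal P$, define
$$\mathcal Q(\zeta,\nu)\equiv\sum_{j\ge1}\Big(c_j|\zeta_j+\bar\zeta_{-j}|^2+b_j|\zeta_j|^2-a_j|\zeta_{-j}|^2\Big)+\int W(t(u))\,d\nu.\tag{3}$$
The measure $\nu$ will account for perturbations that oscillate, concentrate, or lie in the dim interior of the pupil.

**Proposition 4.1 (expansion at the vortex).** *Fix $0<\delta\le1/4$. Consider a sequence of grids, amplitudes and aberrations with $\varrho\to\infty$, $\|\mathcal A\|_\infty\le\varrho^{-3/4}$ and $\mu\to\mu_0$ weakly. Let $y=\hat x\mathrm e^{\mathrm i\vartheta}$, and let $x=y+h\in\mathcal S$ satisfy $\|h\|=\mathrm d(x,y)=\delta$.*

*Along a subsequence, the measures with masses $h_u\bar y_u$ and $|h_u|^2$ converge weakly to $\zeta\mu_0$ and $|\zeta|^2\mu_0+\nu$, where $\nu\ge0$,*
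$$\zeta_0=-\frac{\delta^2}2,\qquad\sum_j|\zeta_j|^2+\nu(\mathcal P)=\delta^2,\tag{4}$$
*and*
$$\lim\big(\bar F(y)-\bar F(x)\big)=\frac{\mathcal Q(\zeta,\nu)}{4\sigma}+O(\delta^3).$$
*The implied constant depends only on $s$.*

**Proof.** The $2\times2$ matrix measure with masses $(h_u,y_u)^{\mathsf T}(\bar h_u,\bar y_u)$ is positive semidefinite, and so is any weak limit. This gives $\zeta$ and $\nu\ge0$. Since $\langle y,h\rangle=-\delta^2/2$, we obtain (4).

Convergence of covariances shows that $(\hat Z,Z_y,Z_h)$ converges in law to a triple $(\hat Z,Z,H)$ with
$$\hat Z_p=\sqrt{\frac{k_p}\sigma}\,g_{p-1},\qquad Z_p=\sqrt{\frac{k_p}\sigma}\,g_p,\qquad H_p=\sqrt{\frac{k_p}\sigma}\sum_j\zeta_jg_{p+j}+H'_p.$$
Here the $g_p$ are independent standard complex Gaussian variables, and $H'$ is an independent Gaussian vector with covariance $\int VV^*d\nu$. The discontinuity of $\mathrm e^{\mathrm i\vartheta}$ at the origin is harmless, as the mass of $y$ near it tends to zero. With $X_p=|g_p|^2$, we have $|Z|^2=S/\sigma$ and $|\hat Z|^2=\hat S/\sigma$.

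By Lemma 3.3(i), we may assume that $(\hat Y,Y_y,Y_h)$ also converges in law, and that $\bar F(x)-\bar F(y)$ converges to the corresponding expectation. By Lemma 3.3(ii), the first two limit vectors have the law of $(\hat Z,Z)$. Given them, the third has the same first and second moments as $H$.

Now apply (1). The vector $Z$ is nondegenerate in ten real dimensions, so $|\hat Z|/|Z|^2\in L^4$. Hölder's inequality and Lemma 3.3(i) bound the remainder by $O(\delta^3)$. Hence
$$\lim\big(\bar F(x)-\bar F(y)\big)=\mathbb E\,R\left(\Re\langle Z,H\rangle+\frac{|H|^2}2-\frac{(\Re\langle Z,H\rangle)^2}{2|Z|^2}\right)+O(\delta^3).\tag{5}$$

Average over $H'$ and the arguments of the $g_p$, with the $X_p$ fixed. This gives
$$\mathbb E[\Re\langle Z,H\rangle\mid X]=\frac{\zeta_0S}\sigma,\qquad\mathbb E[|H|^2\mid X]=\frac1\sigma\sum_{j,p}|\zeta_j|^2k_pX_{p+j}+\nu(\mathcal P),$$
$$\mathbb E\left[\frac{(\Re\langle Z,H\rangle)^2}{|Z|^2}\,\Big|\,X\right]=\frac{\zeta_0^2S}\sigma+\sum_{p<q}\frac{|k_p\zeta_{q-p}+k_q\bar\zeta_{p-q}|^2X_pX_q}{2\sigma S}+\sum_p\frac{k_pX_p}{2S}\int\pi_p(t(u))\,d\nu.$$
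Insert these into (5), multiply by $-4\sigma$, and use (4). The terms in $\zeta_0^2$ are $O(\delta^4)$. A pair $p<q$ with $j=q-p$ contributes
$$2\big(k_p|\zeta_j|^2-k_q|\zeta_{-j}|^2\big)\,\mathbb ER(X_p-X_q)+|k_p\zeta_j+k_q\bar\zeta_{-j}|^2v_{pq}.$$
By (2),
$$2\,\mathbb ER(X_p-X_q)=(l_p-l_q)w_{pq}-(k_p-k_q)v_{pq}.$$
The total coefficient of $v_{pq}$ is therefore $k_pk_q|\zeta_j+\bar\zeta_{-j}|^2$, and we obtain the sum in (3).

The function integrated against $\nu$ is $2\,\mathbb ER(S-\sigma)+\sigma\sum_p\pi_p(t)k_pv_p$. It equals $W(t)$, because (2) gives $2\,\mathbb ER(S-\sigma)=\sum_pk_p(l_pw_p-k_pv_p)$. $\square$

### 4.2. Signs of the coefficients

The integrals need not be evaluated. Three comparisons suffice.

**Fact 4.2 (comparisons).**

(i) *$w_{pq}=w_{-1-p,-1-q}$ and $v_{pq}\,v_{-1-p,-1-q}\ge w_{pq}^2$.*

(ii) *If $|p'+\frac12|>|p+\frac12|$ and $q\neq p,p'$, then $w_{pq}\le w_{p'q}$. The inequality is strict if $k_p>k_{p'}$.*

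(iii) *If $p\in\{1,2\}$ and $q\neq\pm p$, then $w_{pq}\le2w_{-p,q}$ and $v_{pq}\ge\frac23v_{-p,q}$.*

**Proof.** (i) The reflection $p\mapsto-1-p$ exchanges $S$ and $\hat S$. The inequality then follows from Cauchy–Schwarz.

(ii) We have $k_p\ge k_{p'}$ and $l_p\ge l_{p'}$. Apply the second formula in (2) to the indices $p,p'$ and $f=X_q(S\hat S)^{-1/2}$.

(iii) Condition on $X_p+X_{-p}$ and on all other variables. Then $\beta=X_{-p}/(X_p+X_{-p})$ is uniform on $[0,1]$, $S$ is constant, and $\hat S/\beta$ is nonincreasing in $\beta$. The claims reduce to
$$\int_0^1(3\beta-1)\beta^{-1/2}\,(\hat S/\beta)^{-1/2}d\beta\ge0,\qquad\int_0^1\big(1-\tfrac53\beta\big)\beta^{1/2}\,(\hat S/\beta)^{1/2}d\beta\ge0.$$
In each case, the weight preceding the last factor has integral zero and changes sign once. The last factor is larger on the side where the weight is positive. $\square$

**Lemma 4.3 (stable directions).** *For every $s\in(0,1)$, the numbers $b_j$ and $-a_j$ $(j\ge2)$ and $W(t)$ $(0\le t\le s)$ have a common positive lower bound.*

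**Proof.** The coefficients do not depend on $j$ for $j\ge6$, and $W$ is continuous. So positivity suffices. For $j\ge2$, all terms of $b_j$ are nonnegative, and the term $p=-1$ is positive.

By Fact 4.2(ii),
$$-a_2=k_1(1-k_2)(w_{-3,-1}-w_{-1,1})+k_1k_2(w_{-4,-2}-w_{0,2})>0.$$
Since $w_{-1,2}=w_{-3,0}$,
$$-a_3=k_1k_2w_{-5,-2}+(k_1-2k_2)w_{-3,0}+k_1\big(w_{-4,-1}-(k_1-k_2)w_{-2,1}\big).$$
This is positive, because $k_1\ge2k_2$, $k_1-k_2\le\frac12$ and $w_{-2,1}\le2w_{-2,-1}\le2w_{-4,-1}$.

For $j\ge4$, the term $q=-1$ of $-a_j$ is positive. A negative term occurs only for $q=2$ and $j\in\{4,5\}$. It is dominated by the term $q=-2$, since
$$k_1k_2w_{-2,2}\le k_1k_2w_{-6,-2},\qquad k_2^2w_{-3,2}\le2k_2^2w_{-3,-2}\le k_1k_2w_{-7,-2}.$$

We turn to $W$. Weighting by $X_p$ amounts to adding an independent copy to $X_p$. Thus, for $p=0,1,2$,
$$T_p\equiv k_pv_p=\mathbb E\int_0^\infty\mathrm e^{-\beta/k_p}\big(\hat S+\beta l_p/k_p\big)^{1/2}(S+\beta)^{-3/2}d\beta.$$
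Both $k_p$ and $l_p/k_p$ decrease with $p$, so $T_0\ge T_1\ge T_2$. It follows that
$$\sum_p\pi_p(t)T_{|p|}=\frac{T_0+2tT_1+t^2T_2}{(1+t)^2}$$
is nonincreasing in $t$. For $p=1,2$, formula (2) and $k_pX_p\le S$ give
$$0\le v_{-p}-v_p=\frac{l_{-p}-l_p}2\,\mathbb E\frac{X_pX_{-p}}{\hat S^{1/2}S^{3/2}}\le\frac{l_{-p}}{2k_p}\,w_{-p}.$$
Consequently,
$$W(t)\ge\sum_pk_pl_pw_p-\sum_{p=1,2}k_p^2(v_{-p}-v_p)\ge\frac12\sum_pk_pl_pw_p>0.\qquad\square$$

Only the mode $j=1$ remains. Put $\omega_0=w_{-1,0}$, $\omega_1=w_{0,1}$ and $\omega_2=w_{1,2}$. Fact 4.2 gives
$$\omega_0\le\omega_1\le2\omega_0,\qquad\omega_1\le\omega_2\le4\omega_1,\tag{6}$$
and
$$\begin{aligned}a_1&=(1-s)\omega_0+\big(2s^2-s-\tfrac12s^3\big)\omega_1-\tfrac12s^3(1-s)\omega_2,\\ b_1&=s(1-s)\omega_0+\big(s-s^2+\tfrac12s^3\big)\omega_1+\tfrac12s^3\omega_2.\end{aligned}\tag{7}$$

**Proposition 4.4 (critical aperture).** *There is $s_c\in(1/5,9/25)$ such that $b_1<a_1$ for $0<s<s_c$ and $b_1>a_1$ for $s_c<s<1$. In particular,*
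$$\frac{\sqrt5}3<\mathrm{NA}_c\equiv\frac{2\sqrt{s_c}}{1+s_c}<\frac{15}{17}.$$

**Proof.** By (7),
$$\Lambda(s)\equiv\frac{b_1-a_1}{(1-s)^2}=-\omega_0+\frac{s(2-s)}{1-s}\,\omega_1+\frac{s^3(2-s)}{2(1-s)^2}\,\omega_2.$$
For $s\le1/5$, (6) gives $\Lambda\le(-1+0.9+0.09)\omega_0<0$. At $s=9/25$, it gives $\Lambda\ge(-1+0.9225+0.093)\omega_0>0$. It remains to prove that the continuous function $\Lambda$ is strictly increasing on $[1/5,1)$.

As $s$ grows, $S$ and $\hat S$ increase, while $S/s^2$ and $\hat S/s^2$ decrease. Hence $-\omega_0$ and $s^2\omega_2$ increase. This deals with the first and third terms.

For the middle term, let $\tilde{\mathbb E}$ be expectation with density proportional to $X_0X_1(S\hat S)^{-1/2}$. Since
$$s\,\partial_sS\le S+k_2(X_{-2}+X_2),\qquad s\,\partial_s\hat S\le\hat S+k_2(X_{-3}+X_1),$$
we have
$$-\frac{s\omega_1'}{\omega_1}\le1+\frac{k_2}2\,\tilde{\mathbb E}\left(\frac{X_{-2}+X_2}S+\frac{X_{-3}+X_1}{\hat S}\right)\le1+\frac{k_2}2\left(2\tilde{\mathbb E}\frac1S+3\tilde{\mathbb E}\frac1{\hat S}\right).$$
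The last step uses that a variable is negatively correlated with any nonincreasing function of it. Under the weight $X_0X_1$, the mean of $X_1$ is two, and $X_{\pm2},X_{-3}$ have mean one.

Let $G=X_{-1}+X_0+X_1$, so that $S\ge sG$. Given the ratios of these three variables and all other variables, the tilted density of $G$ is proportional to $G^3\mathrm e^{-G}\cdot G(S\hat S)^{-1/2}$. The second factor is nondecreasing, so $\tilde{\mathbb E}G^{-1}\le1/3$. The same argument for $G'=X_{-2}+X_{-1}+X_0\le\hat S/s$ has $G'^2\mathrm e^{-G'}$ as first factor, and gives $\tilde{\mathbb E}G'^{-1}\le1/2$. Therefore
$$-\frac{s\omega_1'}{\omega_1}\le1+\frac{13}{24}s<1+\frac s{(1-s)(2-s)}\qquad(s\ge1/5).$$
The right side is $s$ times the logarithmic derivative of $s(2-s)/(1-s)$. So the middle term is strictly increasing. $\square$

**Proposition 4.5 (unknown amplitude).** *If $\mathrm{NA}\ge0.95$, the term $j=1$ in (3) is positive definite in $(\zeta_1,\zeta_{-1})$.*

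**Proof.** The assumption implies $s\ge0.524$. Put $v=v_{0,1}$. Fact 4.2 gives
$$v_{-1,0}\ge\omega_0,\qquad v\ge\tfrac23\omega_0,\qquad v_{1,2}\ge\tfrac49v_{-2,-1},\qquad v_{-2,-1}\ge\frac{\omega_1^2}v\ge3\omega_1-\tfrac94v.$$
Since $c_1=s(v_{-1,0}+v)+\frac12s^3(v_{-2,-1}+v_{1,2})$ and $\frac{13}{18}s^2\ge0.198$, we obtain
$$c_1\ge s\big(\omega_0+v+0.198\,\omega_1^2/v\big)\ge s(1.369\,\omega_0+0.594\,\omega_1).$$

Replace $c_1$ by this bound, and replace $\omega_2$ by $\omega_1$ in (7). This can only decrease the form. The new form is linear in $(\omega_0,\omega_1)$, so by (6) it suffices to check the pairs $(\frac12,1)$ and $(1,1)$. For positive $a,b,c$, the form $c|z+z'|^2+b|z|^2-a|z'|^2$ is positive definite if
$$\frac1a>\frac1b+\frac1c.\tag{8}$$

The pair $(\frac12,1)$ gives $a=\frac12-\frac32s+2s^2-s^3+\frac12s^4$ and $b=\frac32s-\frac32s^2+s^3$. The pair $(1,1)$ gives $a=1-2s+2s^2-s^3+\frac12s^4$ and $b=2s-2s^2+s^3$. In both cases $a$ is convex in $s$, so its bounds below follow from the endpoints.

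| Pair | Range of $s$ | $a\le$ | $b\ge$ | $c\ge$ |
|---|---|---|---|---|
| $(\frac12,1)$ | $[0.524,1]$ | $s/2$ | $15s/16$ | $1.278s$ |
| $(1,1)$ | $[0.524,0.6]$ | $0.395$ | $0.6427$ | $1.028$ |
| $(1,1)$ | $[0.6,1]$ | $0.62s$ | $s$ | $1.963s$ |

Each row satisfies (8). In the second row, the left side exceeds $2.531$ and the right side is below $2.529$. $\square$

## 5. Geometry for general illumination

### 5.1. Low numerical aperture

For $\psi\in\mathbb R^P$, put $G(\psi)\equiv\mathbb E\,|\hat Z|\,|Z_{\hat x\mathrm e^{\mathrm i\psi}}|$. This function does not depend on $\Phi$. The test directions in the next proof are standard in the analysis of synchronization landscapes; see, for example, [9].

**Proposition 5.1 (no spurious maximizers).** *There is an absolute constant $\mathrm{NA}_0>0$ such that, for $\mathrm{NA}\le\mathrm{NA}_0$ and every grid and profile, each local maximizer of $G$ is constant modulo $2\pi$.*

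**Proof.** Let $f(g)=|Z_{\mathcal A}|$, so that $G(\psi)=\mathbb Ef(g)f(\mathrm e^{\mathrm i\psi}g)$. The derivative of $f(\mathrm e^{\mathrm i\beta\eta}g)$ at $\beta=0$ is
$$D_\eta f=\Re\langle U,\mathrm iZ_{\mathcal A\eta}\rangle,\qquad U=Z_{\mathcal A}/|Z_{\mathcal A}|.$$
Its $L^2$ norm is at most $\|\eta\|_\mu$, the norm of $\eta$ in $L^2(\mu)$. By rotation invariance, $G$ is $C^2$ and
$$G''(\psi)(\eta,\eta')=-\mathbb E\,(D_\eta f)(g)\,(D_{\eta'}f)(\mathrm e^{\mathrm i\psi}g).$$

A superscript $0$ will denote the scalar model, in which $V(u)$ is replaced by $V(0)$. We have $|V(u)-V(0)|\le\mathrm{NA}$, and
$$\mathbb E|U-U^0|^4\le16\,\mathbb E\big(|Z_{\mathcal A}-Z^0_{\mathcal A}|/|Z^0_{\mathcal A}|\big)^{1/2}\le C\,\mathrm{NA}^{1/2}.$$
Hölder's inequality gives $\|D_\eta f-D_\eta f^0\|_{L^2}\le C\,\mathrm{NA}^{1/8}\|\eta\|_\mu$. So we can choose $\mathrm{NA}_0$ such that
$$|(G-G^0)''(\psi)(\eta,\eta')|\le\tfrac1{20}\|\eta\|_\mu\|\eta'\|_\mu\qquad\text{for all }\psi,\eta,\eta'.\tag{9}$$

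With $\kappa=\int\mathrm e^{\mathrm i\psi}d\mu$, the classical formula for correlated Rayleigh variables [8] reads
$$G^0(\psi)=\Upsilon(|\kappa|^2),\qquad\Upsilon(\beta)=\frac\pi4\sum_{k\ge0}\binom{1/2}k^2\beta^k.$$
Thus $\Upsilon'\ge\pi/16$ and $\Upsilon''\ge0$.

Suppose that $\psi$ is a local maximizer which is not constant modulo $2\pi$. Adding a constant and reducing modulo $2\pi$, we may assume $0\le\kappa<1$ and $|\psi|\le\pi$. Then $\|\psi\|_\mu^2\le\pi^2(1-\kappa)/2$. Put $N=\int\sin^2\psi\,d\mu$.

Both $G$ and $G^0$ are critical at $0$. Integrating (9) from $0$ to $\psi$, with $\eta=\sin\psi$, gives $\frac\pi8\kappa N\le\frac1{20}\sqrt N\,\|\psi\|_\mu$. Hence $N\le0.32(1-\kappa)$ whenever $\kappa\ge1/2$.

Take the directions $\eta_1=\cos\psi-\kappa$ and $\eta_2=\sin\psi$. Their squared norms add up to $1-\kappa^2$. The second derivatives of $|\kappa|^2$ along them add up to
$$1+\Big|\int\mathrm e^{2\mathrm i\psi}d\mu\Big|^2-2\kappa^2\ \ge\ \max\{1-2\kappa^2,\ 2(1-\kappa^2)-4N\}\ \ge\ \tfrac12(1-\kappa^2).$$
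By (9), the two second derivatives of $G$ add up to at least $(\frac\pi{32}-\frac1{20})(1-\kappa^2)>0$. This is a contradiction. $\square$

### 5.2. A single bright pixel

Peaked signals are known to be exceptional for measurement vectors with unimodular entries [6, 7]. Here the true signal is spread out, and the peak is a competitor.

**Proposition 5.2 (expansion at the central pixel).** *Fix any $\mathrm{NA}\in(0,1)$ and a radial profile. Let $y$ be the indicator of the central pixel. There are $c,\delta_0>0$ such that, for each $0<\delta\le\delta_0$ and all sufficiently large $\varrho$,*
$$\bar F(x)\le\bar F(y)-2c\delta^2$$
*for every $\Phi$ and every $x\in\mathcal S$ with $\mathrm d(x,y)=\delta$.*

**Proof.** Consider any sequence of such points with $\varrho\to\infty$. Up to phase, $x=(1-\delta^2/2)y+h$, where $h_0=0$ and $\|h\|^2=\delta^2+O(\delta^4)$.

The central pixel is a block by itself, and its contribution to $\hat Y$ tends to zero. Neglect this contribution, apply (1), and average over the phase of that block. By Lemma 3.3, with truncation justified by the fourth moments,
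$$2\big(\bar F(x)-\bar F(y)\big)=\mathbb E\,|\hat Z|\big(|H|^2-\tfrac12|H_0|^2-\|h\|^2\big)+O(\delta^3)+o(1),\qquad H=Z_h.\tag{10}$$

Pass to a subsequence along which the Gaussian pair converges, keeping its notation. As the profile is radial, the limit has $\hat Z_p=\sqrt{\lambda_p}\,g_p$, with independent standard $g_p$ and $\lambda_p=\int|V_p|^2d\mu_\alpha$. Put $\Gamma_{qp}=\mathbb EH_q\bar g_p$. Gaussian regression and (2) give
$$\frac{\mathbb E|\hat Z||H_q|^2}{\mathbb E|\hat Z|}=\mathbb E|H_q|^2+\sum_p\gamma_p|\Gamma_{qp}|^2,\qquad\gamma_p=\frac{\mathbb E(|\hat Z_p|^2/|\hat Z|)}{2\,\mathbb E|\hat Z|},\qquad\sum_p\gamma_p=\frac12.$$

For fixed $p$, we have $\Gamma_{qp}=\lim\langle f_q,hV_0\rangle$, where $f_q=\hat xV_p\bar V_q/(V_0\sqrt{\lambda_p})$. By radial symmetry, the Gram matrix of the $f_q$ converges to a diagonal matrix. Its entry is $1$ for $q=0$, and at most $s$ otherwise. With $s'=\max\{s,1/2\}<1$, Bessel's inequality gives
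$$\tfrac12|\Gamma_{0p}|^2+\sum_{q\neq0}|\Gamma_{qp}|^2\le s'\,\mathbb E|H_0|^2.$$
The limit of the expectation in (10) is therefore at most $-\frac12(1-s')\,\mathbb E|\hat Z|\;\mathbb E|H_0|^2$. Finally, $\mathbb E|H_0|^2\ge\|h\|^2/4$, because $V_0\ge1/2$. $\square$

## 6. Convergence analysis

We now return to finitely many images.

**Theorem 6.1 (vortex traps).** *In each of the cases below, there are $c,\delta_0>0$ depending only on NA with the following property. For each $0<\delta\le\delta_0$ there is $\tau>0$ such that, for every $\tau$-annular profile, the conclusion holds for fine grids and many images. Here $y=\hat x\mathrm e^{\mathrm i\vartheta}$.*

(i) *If $\mathrm{NA}_c<\mathrm{NA}<1$, then $y$ is a $(\delta,c\delta^2)$-trap in $\mathcal T$.*

(ii) *If $0.95\le\mathrm{NA}<1$, then $y$ is a $(\delta,c\delta^2)$-trap in $\mathcal S$.*

(iii) *If $0<\mathrm{NA}<\mathrm{NA}_c$, then some $x\in\mathcal T$ with $\mathrm d(x,y)=\delta$ has $F(x)\ge F(y)+c\delta^2$.*

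**Proof.** First consider a sequence as in Proposition 4.1. In case (ii), Lemma 4.3, Proposition 4.5 and (4) give
$$\mathcal Q(\zeta,\nu)\ge c'\delta^2-C\delta^3,\tag{11}$$
with positive constants depending only on $s$.

In case (i), the constraint $|x_u|=|y_u|$ gives $2\Re(h_u\bar y_u)=-|h_u|^2$. Hence
$$|\zeta_1+\bar\zeta_{-1}|\le\int|2\Re\zeta|\,d\mu_0\le\delta^2.$$
The term $j=1$ in (3) is thus at least $\frac12(b_1-a_1)(|\zeta_1|^2+|\zeta_{-1}|^2)-C\delta^3$. Lemma 4.3 and Proposition 4.4 again give (11).

In both cases, choose $c\le1$ and $\delta_0\le1/4$ so that the limit in Proposition 4.1 is at least $3c\delta^2$ for $\delta\le\delta_0$. Fix such a $\delta$. We claim that there is $\tau>0$ such that every $\tau$-annular profile satisfies, on all sufficiently fine grids,
$$\bar F(y)-\bar F(x)\ge2c\delta^2\qquad\text{for all }\Phi\text{ and all }x\in\mathcal M\text{ with }\mathrm d(x,y)=\delta.$$
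Otherwise there are profiles with $\tau\to0$, each violating this on arbitrarily fine grids. Choose these grids so fine that $\varrho\to\infty$, $\|\mathcal A\|_\infty\le\varrho^{-3/4}$ and $\mu\to\mu_0$. This contradicts the choice of $c$.

Lemma 3.1(i), with accuracy $c\delta^2/2$, transfers the inequality to $F$. For a radial profile, $\langle\hat x,y\rangle=\int\mathrm e^{\mathrm i\vartheta}d\mu\to0$. So $\mathrm d(y,\hat x)\to\sqrt2>\delta$, which proves (i) and (ii).

For (iii), along any such sequence take $x=y\mathrm e^{\mathrm i\beta\cos\vartheta}$, with the smallest $\beta>0$ for which $\mathrm d(x,y)=\delta$, and align the constant phase. In the limit, $\zeta=\mathrm e^{\mathrm i\beta\cos\vartheta}-1$ with $\beta=O(\delta)$, and $\nu=0$. Thus $\zeta_1+\bar\zeta_{-1}=0$ and
$$\mathcal Q=\tfrac12(b_1-a_1)\delta^2+O(\delta^4).$$
The leading coefficient is negative by Proposition 4.4. The same argument by contradiction, followed by Lemma 3.1(i), completes the proof. $\square$

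**Theorem 6.2 (known amplitude at low NA).** *Let $\mathrm{NA}\le\mathrm{NA}_0$, and fix any profile and $\gamma>0$. For fine grids and many images, every $x\in\mathcal T$ is joined to $\hat x$ by a path in $\mathcal T$ on which $F>F(x)-\gamma$. In particular, $\mathcal T$ contains no $(\delta,\gamma)$-trap for any $\delta$.*

**Proof.** By Lemmas 3.1 and 3.3, with truncation, we may assume that $|F(\hat x\mathrm e^{\mathrm i\psi})-G(\psi)|\le\gamma/3$ for all $\psi$. Regard $G$ as a function on $\mathcal T$. The component of $\{G>G(x)-\gamma/3\}$ containing $x$ is open and path-connected. The maximum of $G$ over its closure is attained inside it. By Proposition 5.1, this component contains a phase multiple of $\hat x$, and hence $\hat x$ itself. Any path in it from $x$ to $\hat x$ has the required property. $\square$

**Theorem 6.3 (unknown amplitude at every NA).** *Fix $\mathrm{NA}\in(0,1)$ and a radial profile. There are $c,\delta_0>0$ such that, for each $0<\delta\le\delta_0$, the indicator of the central pixel is a $(\delta,c\delta^2)$-trap in $\mathcal S$ for fine grids and many images.*

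**Proof.** Combine Proposition 5.2 with Lemma 3.1(i). The distance from this indicator to $\hat x$ tends to $\sqrt2$. $\square$

**Corollary 6.4 (a bounded number of masks).** *For design (R), the threshold $m_0$ in Theorem 6.1(i), (iii) and Theorem 6.2 can be chosen independently of the grid, in the following sense. There is $c''>0$ such that, on all sufficiently fine grids and for each $m\ge m_0$, the conclusion holds for all $\Phi$ at once with probability at least $1-\mathrm e^{-c''m|P|}$.*

**Proof.** Use Lemma 3.1(ii) in place of Lemma 3.1(i). $\square$

By Lemma 2.2, each of the traps above captures a ball of initial points whose radius is independent of the grid and of $m$. The ball can contain the flat wavefront.

**Corollary 6.5 (failure from the flat wavefront).** *Let $0.95\le\mathrm{NA}<1$. There are a profile $\exp(\lambda|u|^2)$, a polynomial $\Phi:\mathcal P\to[-\pi,\pi]$ and $\varepsilon>0$ such that the following holds for this aberration, for fine grids and many images. For all data with noise level at most $\varepsilon$, in either feasibility model, the normalized AP iterates started at $x_0=\mathcal A$ satisfy*
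$$\mathrm d(x_k,\hat x)\ge1\qquad(k\ge0).$$

**Proof.** Choose $\delta\le1/4$, $\gamma=c\delta^2$ and $\lambda$ by Theorem 6.1(ii). The vortex $y$ is then a trap in both $\mathcal S$ and $\mathcal T$. Take $\vartheta\in(-\pi,\pi]$. By Weierstrass approximation, some polynomial $\Phi$ with values in $[-\pi,\pi]$ satisfies $\|\Phi+\vartheta\|_{L^2(\mu_\alpha)}<\gamma/4$.

On fine grids, $\mathrm d(\mathcal A,y)<\gamma/2$ and $\mathrm d(y,\hat x)>5/4$. Apply Lemma 2.2 with $\varepsilon=\gamma/4$. $\square$

**Remark 6.6 (scope of the threshold).** The threshold $\mathrm{NA}_c$ is sharp for this vortex, with known amplitude and illumination concentrating on the rim. We do not exclude other traps between $\mathrm{NA}_0$ and $\mathrm{NA}_c$, and the value of $\mathrm{NA}_0$ given by our proof is very small. The value $0.95$ is a sufficient condition only.

**Remark 6.7 (scope of the designs and algorithms).** We have not estimated $\tau$, $\varrho_0$ or $m_0$. For (D), the stack may have to be deep enough for the images to wrap around the periodic grid. That part is thus a statement about the discrete model of [14], and does not decide its experiments with seven images. Lemma 2.2 does not cover the Douglas–Rachford algorithm or its relaxations, which need not increase $F_r$.
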